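# Hadamard Facets and the Split Rank of the p-Median Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of the p-median problem with $m$ warehouses is integral for $p=1$, and the facets found by de Farias for larger $p$ are split cuts. We show that, for splits on the location variables, the relaxation has split rank $m-O(\log m)$ for every $p\ge2$ once there are $m^5$ clients. The rank never exceeds $m$. The smallest of de Farias's facets is the first member of a family for $p=2$, with one facet for each normalized Hadamard matrix, whose rank is $m-O(\sqrt m)$. For fixed $p\ge2$, we show that after all split cuts of rank at most $r\le m$ are added at the root, the smallest branch-and-bound tree has $\Theta(\min\{m^{p-1},(m/(r+1))^p\})$ leaves in the worst case. With de Farias's cuts alone, $\Omega(m^{p-1})$ leaves can be necessary even with $O(\log m)$ clients and a small constant tolerance.

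**Keywords:** mixed-integer programming, p-median, split rank, Hadamard matrix, branch-and-cut

## 1 Introduction

In the *p-median problem*, at most $p$ of the *warehouses* $M=\{1,\dots,m\}$ are opened to serve the *clients* $N=\{1,\dots,n\}$. We follow de Farias [11], who moves the requirement that every client be served into the objective. An *instance* then asks for the maximum of a linear function subject to

$$\sum_{i\in M}x_{ij}\le 1,\qquad j\in N \tag{1}$$

$$0\le x_{ij}\le y_i,\qquad i\in M,\ j\in N \tag{2}$$

$$\sum_{i\in M}y_i\le p \tag{3}$$

$$y_i\in\{0,1\},\qquad i\in M. \tag{4}$$

The convex hull $PS$ of the solutions is the *p-median polytope*. It is full-dimensional and has 0-1 vertices [11]. Replacing (4) by $y\in[0,1]^m$ gives the relaxation $LPS$. Dropping (3) gives the uncapacitated facility location (UFL) problem.

De Farias showed that $LPS=PS$ when $p=1$. For larger $p$ he gave the facets

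$$\sum_{j\in N'}\ \sum_{i\in M_j\cup M'}x_{ij}\le p+(|N'|-p)\sum_{i\in M'}y_i, \tag{5}$$

where $N'\subseteq N$ has more than $p$ elements and the nonempty sets $M'$ and $M_j$, $j\in N'$, partition $M$. On his capacitated test instances, these cuts removed 92% of the branch-and-bound nodes.

His validity proof distinguishes whether or not a warehouse of $M'$ is open. This is a case of a *split*

$$\pi y\le\pi_0\quad\text{or}\quad \pi y\ge\pi_0+1,\qquad(\pi,\pi_0)\in\mathbb Z^{m+1}. \tag{6}$$

Let $P^0=LPS$. Let $P^r$ be the intersection, over all splits, of the convex hull of the points of $P^{r-1}$ that satisfy (6). Finitely many splits suffice in each round, and $P^r$ is a rational polytope [7, 4]. The *rank* of a valid inequality is the least $r$ for which it holds on $P^r$. The *split rank* of $LPS$ is the least $r$ with $P^r=PS$.

We ask how often de Farias's argument must be repeated to reach $PS$, and how much enumeration the resulting cuts can save. Since the case $p=2$ is solved by inspecting $O(m^2)$ sets, one might expect a few rounds to be enough there. In fact, given $m^5$ clients, the split rank jumps from $0$ at $p=1$ to $m-O(\log m)$ at $p=2$. Moreover, for fixed $p\ge 2$, all cuts of rank up to $m^{1/p}$ together reduce the worst-case tree size by only a constant factor.

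These results concern the formulation (1)-(4), which has no capacities. We do not treat cuts derived from the integrality of $x$, or cuts valid only at a node of the tree.

Other facets of p-median polytopes appear in [3, 16]. Zhao and Posner [16] generalize (5). We do not claim that our facets lie outside their class; the new point is the rank. We know of no earlier lower bound on the split rank of $LPS$ that grows with $m$ for fixed $p$.

Split rank linear in the number of binary variables is known for other polytopes, see Cornuéjols and Li [8] and Dash and Dubey [10]. Those proofs use points with many coordinates equal to $1/2$, which (3) excludes when $p$ is small. We study instead how a split can meet the integer points at which an inequality is tight. This idea comes from the example of Cook, Kannan and Schrijver [7] and from later work on intersection cuts [12, 6].

Ahn et al. [1] give lower bounds for variable branching on random p-median instances. Lower bounds for branching on general splits are known for other problems [9, 13, 15].

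Section 2 presents the Hadamard facets and the bounds on split rank. Section 3 determines, for fixed $p$, the trade-off between the rank of the cuts and the size of the tree, and then treats the cuts (5) on their own.

## 2 The Split Rank of the p-Median Polytope

We begin with the upper bounds.

**Proposition 1** *Inequality (5) has rank at most 1. A point of $P^r$ with at most $r$ nonzero $y$-coordinates belongs to $PS$. In particular, $P^m=PS$.*

**Proof** If $\sum_{i\in M'}y_i\le0$, then (5) follows from (2) and (3). If $\sum_{i\in M'}y_i\ge1$, it follows from (1).

Splitting in turn on the variables $y_i$, $i\in Y$, produces the convex hull of the points of $LPS$ in which these variables are binary [5]. This hull contains $P^r$ if $|Y|\le r$. If a point of the hull has $y_i=0$ outside $Y$, so does every point used in its convex combination. □

Our lower bounds use *covering instances*. Each client $j$ has a demand $d_j>0$ and is *covered* by certain warehouses, and the objective is

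$$f(x)=\sum_{j\in N}d_j\sum_{i\text{ covers }j}x_{ij}.$$

This is the p-median problem with distance 1 from a client to the warehouses that cover it and distance 2 to the others. Put $\chi_{ij}=1$ if $i$ covers $j$, and $\chi_{ij}=-1$ otherwise.

A *Hadamard matrix* is a square $\pm1$ matrix with orthogonal rows. It is *normalized* if its first row and first column consist of ones. One exists whenever the order is a power of 2.

**Theorem 1** *Let $p=2$, $m\ge4$ and $n=m-1$. Let $\chi$ be a normalized Hadamard matrix of order $m$ with its first column deleted. Then*

$$\sum_{(i,j):\,\chi_{ij}=1}x_{ij}\le \frac{3m}{4}-1+\frac m4\,y_1 \tag{7}$$

*defines a facet of $PS$, is not valid for the UFL polytope, and has rank greater than $m-16\sqrt m-8$.*

**Theorem 2** *Let $p\ge2$. The split rank of $LPS$ is at least $m-O(\sqrt m)$ if $n\ge2m$, and at least $m-O(\log m)$ if $n\ge m^5$. The implied constants are absolute.*

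Theorem 2 allows $p=m$, so it also applies to UFL. The following example relates (7) to (5).

**Example 1** For $m=4$, warehouse 1 covers all three clients, and each other warehouse covers one. After renumbering, (7) reads

$$x_{11}+x_{12}+x_{13}+x_{21}+x_{32}+x_{43}\le2+y_1.$$

This is (5) with $M'=\{1\}$, and it is the example given in [11]. Thus a facet of rank 1 starts a family of the same shape whose rank is asymptotic to $m$. □

The proofs study inequalities that are tight at every pair of warehouses from a large set. Let $I,W\subseteq M$ be disjoint, with $|I|\le p-2$ and $|W|\ge2$. For each client covered by $I$, fix a warehouse of $I$ that covers it. Let $F(I,W)\subseteq PS$ consist of the 0-1 points obtained as follows.

- Open $I$ and exactly two warehouses of $W$.
- Assign each client covered by $I$ to its fixed warehouse.
- Assign each other client to any open warehouse that covers it. If there is none, leave it unassigned.

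Let $\ell(x,y)$ be an affine function that vanishes on $F(I,W)$, and let $j$ be covered by $W$ but not by $I$. If $i,i'\in W$ both cover $j$, we can open both and assign $j$ to either. Hence the variables $x_{ij}$ with $i\in W$ covering $j$ have a common coefficient in $\ell$. We write it as $-w_j$, and we put $w_j=0$ for all other clients. We call $w_j$ the *weight* of $j$ in $\ell$ over $W$.

The weights are linear in $\ell$. They are nonnegative if $\ell\ge0$ on $PS$, because an assignment can always be dropped. Since $\ell$ vanishes on $F(I,W)$, there are numbers $\theta_i$ with

$$\sum_{j\text{ covered by }i\text{ or }i'}w_j=\theta_i+\theta_{i'}\qquad\text{for all distinct }i,i'\in W. \tag{8}$$

The next lemma shows that a round of split cuts can dispose of only one warehouse of $W$.

**Lemma 1** *Let $|W|\ge4$, and let $\ell$ be nonnegative on $P^r$ and zero on $F(I,W)$. Then $\ell$ is a finite sum of affine functions $\ell_q$, each nonnegative on $PS$ and zero on $F(I,W)$, such that the following hold.*

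*(a) If $r=0$, each $\ell_q$ contains the $x$-variables of at most one client.*

*(b) If $r\ge1$, then for each $q$ there are $i\in W$ and an affine function $\ell_q'$, with the same $x$-coefficients as $\ell_q$, that is nonnegative on $P^{r-1}$ and zero on $F(I,W-\{i\})$.*

**Proof** The polytope $P^r$ has a finite description. For $r=0$ it consists of the constraints of $LPS$. For $r\ge1$ it consists of inequalities that are each valid on both sides of one split of $P^{r-1}$. By Farkas' lemma, $\ell$ is a nonnegative constant plus a sum of nonnegative multiples $\ell_q$ of the slacks of these inequalities. All terms are nonnegative on $F(I,W)$, so all vanish there. This proves (a).

For (b), let $t=\pi y-\pi_0$ come from the split that belongs to $\ell_q$. There are $\mu,\mu'\ge0$ such that

$$\ell_q+\mu t\ge0\quad\text{and}\quad\ell_q+\mu'(1-t)\ge0\qquad\text{on }P^{r-1}. \tag{9}$$

For a nonempty side of the split this is LP duality. For an empty side, any sufficiently large multiplier works, by compactness. If $\mu=0$ or $\mu'=0$, take $\ell'_q=\ell_q$ and any $i$.

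Otherwise (9) gives $0\le t\le1$ on $F(I,W)$. Sort the integers $\pi_i$, $i\in W$, as $a_1\le\dots\le a_K$. Comparing the two largest with the two smallest gives

$$(a_K-a_1)+(a_{K-1}-a_2)\le1.$$

Therefore $a_2=\dots=a_{K-1}$, and at least one of $a_1,a_K$ has this value too. So for some $i\in W$, the function $t$ is constant on $F(I,W-\{i\})$, with value 0 or 1. Let $\ell_q'$ be the corresponding function in (9). □

We next draw a consequence of (8), in the manner of Fisher's inequality for designs. The indicator that $i$ or $i'$ covers $j$ is $(3+\chi_{ij}+\chi_{i'j}-\chi_{ij}\chi_{i'j})/4$. Let $\chi_j$ be column $j$ of $\chi$, restricted to $W$. Then (8) gives vectors $\beta,\delta\in\mathbb R^W$ with

$$\sum_j w_j\chi_j\chi_j^T=\beta\mathbf 1^T+\mathbf 1\beta^T+\operatorname{diag}(\delta). \tag{10}$$

**Lemma 2** *Suppose that $w\ge0$ satisfies (8), and let $J=\{j:w_j>0\}$. There is a set $Z\subseteq W$ with $|W-Z|\le|J|+2$ on which every $\chi_j$, $j\in J$, is constant.*

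**Proof** Let $Z=\{i\in W:\delta_i=0\}$. By (10), $\operatorname{diag}(\delta)$ has rank at most $|J|+2$. For distinct $i,i'\in Z$, (10) also gives $\sum_jw_j(\chi_{ij}-\chi_{i'j})^2=\delta_i+\delta_{i'}=0$. □

Call a covering instance *$k$-balanced* if every submatrix of $\chi$ with at least $k$ rows and at least $k$ columns has mean entry strictly between $-1/2$ and $1/2$. Clients covered by no warehouse always have weight 0. We ignore them in this definition and in the next proof.

**Lemma 3** *Let the instance be $k$-balanced, with $k\ge2$. Let $\ell$ be nonnegative on $PS$ and zero on $F(\emptyset,M)$, with at least $2k-1$ positive weights. Then $\ell\ge0$ has rank greater than $m-8k$.*

**Proof** Call $j$ *lopsided* on $W$ if at least three quarters of the entries $\chi_{ij}$, $i\in W$, are equal. If $|W|\ge k$, balance allows at most $k-1$ lopsided clients of each sign, and so at most $2k-2$ in all. It therefore suffices to prove the following claim.

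*If $|W|\ge8k+r$, and an affine function is nonnegative on $P^r$ and zero on $F(\emptyset,W)$, then every client of positive weight is lopsided on $W$.*

We use induction on $r$. Suppose that a client $j$ of positive weight is not lopsided. Then $j$ has positive weight in some summand $\ell_q$ of Lemma 1. Apply Lemma 2 to the weights of $\ell_q$. Since $\chi_j$ is constant on $Z$, we have $|Z|<3|W|/4$. Hence

$$|J|>|W|/4-2\ge2k-2.$$

For $r=0$ this contradicts Lemma 1(a).

For $r\ge1$, take $i$ and $\ell'_q$ from Lemma 1(b). Since $|J|>2k-2$, some $j'\in J$ is not lopsided on $W-\{i\}$. In particular, $j'$ is covered by $W-\{i\}$, so it has the same positive weight in $\ell_q'$ over $W-\{i\}$ as in $\ell_q$ over $W$. This contradicts the induction hypothesis. □

**Proof of Theorem 1** Warehouse 1 covers all $m-1$ clients. Any two other warehouses together cover exactly $3m/4-1$. Hence (7) is valid and is tight on $F(\emptyset,M)$. It is also tight when warehouse 1 alone is open and serves every client. Warehouses $2,\dots,m$ together cover all clients, so (7) is not valid for the UFL polytope.

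To prove that (7) defines a facet, let $\ell$ vanish on its face. If $i$ does not cover $j$, then neither does some $i'\ne i$. With $i$ and $i'$ open, we get tight points both by leaving $j$ unassigned and by assigning it to $i$. So $x_{ij}$ has coefficient 0 in $\ell$.

The columns $\chi_j$ are orthogonal to each other and to $\mathbf 1$. Multiplying (10) by $\chi_j$ on both sides gives $m^2w_j=\sum_i\delta_i$, so all weights are equal. After subtracting a multiple of the slack of (7), we may thus assume that $\ell$ depends only on $y$. It vanishes at all pairs of warehouses and at $\{1\}$, so it is identically zero.

A Hadamard matrix of order $m$ has operator norm $\sqrt m$. The mean of an $a\times b$ submatrix therefore has absolute value at most $\sqrt{m/(ab)}$ (Lindsey's lemma). So the instance is $k$-balanced for $k=\lfloor2\sqrt m\rfloor+1$. If $m<8k$, the rank bound is trivial. Otherwise the slack of (7) has $m-1\ge2k-1$ weights equal to 1, and Lemma 3 applies. □

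**Proof of Theorem 2** We may assume that $m$ is large. Suppose that a covering instance satisfies

$$\sum_jd_j\chi_{ij}=0\quad\text{and}\quad\sum_jd_j\chi_{ij}\chi_{i'j}=0\qquad\text{for all distinct }i,i'\in M. \tag{11}$$

Let $d=\sum_jd_j$. Each warehouse covers demand $d/2$, and any two cover demand $d/4$ in common. A nonempty set $S$ of warehouses thus covers demand at most $d/2+(|S|-1)d/4$. Consequently

$$f(x)\le\frac d4\Big(1+\sum_{i\in M}y_i\Big) \tag{12}$$

is valid for $PS$ and tight on $F(\emptyset,M)$. This remains true if we add clients covered by no warehouse, leaving $d$ unchanged. Every client covered by some warehouse has positive weight in the slack of (12). We give two balanced instances, each with at least $m/2$ such clients. Lemma 3 then gives the two bounds.

For the first, take a normalized Hadamard matrix whose order is a power of 2 between $m+1$ and $2m$. Let $\chi$ consist of $m$ of its rows other than the first, and use unit demands. Then (11) holds, and the instance is $O(\sqrt m)$-balanced as above.

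For the second, let $\chi$ be a uniformly random $m\times m^5$ sign matrix, and let $k=\lceil50\ln m\rceil$. By Hoeffding's inequality, the probability that some $k\times k$ submatrix has mean outside $(-1/2,1/2)$ is at most $2m^{6k}e^{-k^2/8}=o(1)$. Averaging extends this to larger submatrices. In particular, fewer than $k$ clients are covered by no warehouse.

It remains to choose demands that satisfy (11). Let $v_j$ be the vector of the $D=m(m+1)/2$ signs $\chi_{ij}$ and $\chi_{ij}\chi_{i'j}$, $i<i'$. Let $\bar v$ and $A$ be the averages over $j$ of $v_j$ and $v_jv_j^T$. The diagonal of $A$ consists of ones. Each entry of $\bar v$ and each off-diagonal entry of $A$ is an average of $m^5$ independent unbiased signs. With probability $1-o(1)$, all these averages have absolute value at most $1/(4D)$. In that case $\|A^{-1}\|\le4/3$ and $|v_j^TA^{-1}\bar v|\le1/3$. So the demands

$$d_j=1-v_j^TA^{-1}\bar v$$

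are positive. They satisfy $\sum_jd_jv_j=m^5(\bar v-AA^{-1}\bar v)=0$, which is (11). □

## 3 Branch-and-Cut Trees

A *tree* is a rooted binary tree in which each internal node branches either on a split (6), with arbitrary coefficients, or on $x_{ij}\le0$ or $x_{ij}\ge1$. We include the second kind because the experiments in [11] have binary $x$. The *constraints of a leaf* are those on its path from the root.

Let OPT be the optimal value of an instance. A tree *solves the instance from $P^r$* if, at every leaf, each point of $P^r$ that satisfies the constraints of the leaf has value at most OPT. A branch-and-cut run that uses globally valid cuts of rank at most $r$, and prunes by LP bound or infeasibility, produces such a tree. This is so whatever separation routine it uses.

In this section $p\ge2$ is fixed, $m$ is sufficiently large, and implied constants depend only on $p$.

**Theorem 3** *Let $0\le r\le m$.*

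*(a) Every instance is solved from $P^r$ by a tree with $O(\min\{m^{p-1},(m/(r+1))^p\})$ leaves.*

*(b) There is a covering instance with $O(m^{\lfloor p/2\rfloor})$ clients for which every such tree has $\Omega(\min\{m^{p-1},(m/(r+1))^p\})$ leaves.*

*(c) There is a covering instance with $O(m)$ clients for which every such tree has $\Omega(\min\{m^{p/2},(m/(r+1))^p\})$ leaves.*

*The instances in (b) and (c) do not depend on $r$.*

Part (b) matches (a) for all $r$, and part (c) matches it for $r\ge\sqrt m$. Theorem 3 concerns exact solution. For the cuts (5) we can use far fewer clients and also allow a tolerance.

**Theorem 4** *There is a covering instance with $n=O(\log m)$ clients of unit demand that has the following property. Every tree with fewer than*

$$\binom mp\Big/\big(p!\,50^{p-1}m\big)$$

*leaves has a leaf whose constraints are met by a point of $LPS$ that satisfies all inequalities (5) and has value at least $\mathrm{OPT}+2^{-p}n/12$.*

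### 3.1 Upper Bounds

**Proof of Theorem 3(a)** Branch on $y_1,y_2,\dots$ until $p-1$ variables equal 1 or all are fixed. This tree has $O(m^{p-1})$ leaves. If all variables are fixed, the LP bound at the leaf is exact. If a set $I$ of $p-1$ warehouses is open, it is exact as well, as in the case $p=1$ of [11]. Indeed, let $a_{ij}$ be the objective coefficients of $x$, and let $b_j=\max\{0,\max_{i\in I}a_{ij}\}$. Then

$$\sum_ia_{ij}x_{ij}\le b_j+\sum_{i\notin I}\max\{0,a_{ij}-b_j\}\,y_i.$$

The right side is affine in $y$, and it is attainable at every vertex of the simplex given by $y_i\ge0$, $i\notin I$, and $\sum_{i\notin I}y_i\le1$. This proves the bound $O(m^{p-1})$, which suffices when $r<p$.

For $r\ge p$, partition $M$ into $O(m/r)$ blocks of size at most $\lfloor r/p\rfloor$. For each block $B$ in turn, branch on $\sum_{i\in B}y_i\le0$ or $\sum_{i\in B}y_i\ge1$. Stop when the second branch has been taken $p$ times or the blocks are exhausted. This tree has $O((m/r)^p)$ leaves. At each leaf, $y$ vanishes outside at most $p$ blocks, so Proposition 1 applies. □

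### 3.2 Cuts of Bounded Rank

For a covering instance, we send a set $S$ of $p$ warehouses down a tree as follows. At a split, $S$ follows its incidence vector. At a branching on $x_{ij}$, it takes $x_{ij}\ge1$ if $i\in S$, $i$ covers $j$, and its path so far has no constraint $x_{i'j}\ge1$ with $i'\ne i$. Otherwise it takes $x_{ij}\le0$. The next proposition is immediate from this rule.

**Proposition 2** *Let $\mathcal S$ be a nonempty family of sets that reach the same leaf. The constraints $x_{ij}\ge1$ of the leaf define a partial map $\sigma:j\mapsto i$, where $\sigma(j)$ covers $j$ and lies in every member of $\mathcal S$. If the leaf has a constraint $x_{ij}\le0$, where $i$ covers $j$ and lies in some member of $\mathcal S$, then $\sigma(j)$ is defined and differs from $i$.* □

We need one more consequence of Lemma 1.

**Lemma 4** *Let $j$ be a client not covered by $I$. Suppose that $W$ contains at least $r+2$ warehouses that cover $j$ and at least $r+2$ that do not. If $\ell$ is nonnegative on $P^r$ and zero on $F(I,W)$, then $j$ has weight 0 in $\ell$.*

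**Proof** It suffices to treat each summand $\ell_q$ of Lemma 1. For $r\ge1$, apply induction to $\ell'_q$ and $W-\{i\}$.

For $r=0$, we may assume that $\ell_q$ contains no client other than $j$. Take $i_1,i_2\in W$ that cover $j$ and $i_3,i_4\in W$ that do not. Adding (8) for $\{i_1,i_2\}$ and $\{i_3,i_4\}$ shows that $w_j=\theta_{i_1}+\dots+\theta_{i_4}$. Adding it for $\{i_1,i_3\}$ and $\{i_2,i_4\}$ shows that $2w_j$ equals the same sum. Hence $w_j=0$. □

**Proof of Theorem 3(b) and (c)** Write $p=p_1+\dots+p_h$ with every $p_g\ge2$. Choose $h$ disjoint groups of $s=\lfloor m/h\rfloor$ warehouses. Any remaining warehouse covers no client.

By [2], there are $s$ unbiased, $p_g$-wise independent signs on a uniform sample space of size $O(s^{\lfloor p_g/2\rfloor})$. For group $g$, create one client for each point of this space. It is covered by the warehouses of group $g$ whose sign at that point is $+1$. Give these clients equal demands with total $2^{p_g}$.

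Any $a\le p_g$ warehouses of group $g$ cover demand $2^{p_g}-2^{p_g-a}$. The $p_g$-th warehouse adds exactly 1, and so each further one adds at most 1. For every $a$, the demand covered is therefore at most $2^{p_g}-1+(a-p_g)$, with equality at $a=p_g$. Call a set *regular* if it has exactly $p_g$ warehouses in each group $g$. Summing over the groups shows that every regular set is optimal.

Take a tree that solves the instance from $P^r$, and send the regular sets down it. Consider a leaf that receives a nonempty family $\mathcal S$. Let $W_g$ consist of the warehouses of group $g$ that lie in some but not all members of $\mathcal S$. Every member has the same number $u_g$ of elements in $W_g$. Let $\mathcal S^*$ be the family of regular sets that contain $\bigcap\mathcal S$ and are contained in $\bigcup\mathcal S$. Then

$$|\mathcal S|\le|\mathcal S^*|=\prod_g\binom{|W_g|}{u_g}. \tag{13}$$

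Call a 0-1 point *admissible* if it opens a member $S$ of $\mathcal S^*$, assigns every client covered by $S$ to a covering warehouse in agreement with $\sigma$, and leaves the other clients unassigned. An admissible point has value OPT. By Proposition 2, it satisfies the $x$-constraints of the leaf with equality. If $S\in\mathcal S$, it satisfies all constraints of the leaf.

Write the constraints of the leaf as $c_q(x,y)\le0$. By LP duality, there are $\lambda_q\ge0$ such that

$$\ell=\mathrm{OPT}-f+\sum_q\lambda_qc_q$$

is nonnegative on $P^r$. On admissible points, $\ell$ equals the affine function $\psi(y)$ contributed by the splits. Thus $\psi\ge0$ on $\mathcal S^*$ and $\psi\le0$ on $\mathcal S$. So every member of $\mathcal S$ minimizes $\psi$ over $\mathcal S^*$.

Consider the $u_g$-th smallest coefficient of $\psi$ on a nonempty $W_g$. A warehouse of $W_g$ with a smaller coefficient lies in every minimizer, and one with a larger coefficient lies in none. By the definition of $W_g$, neither kind exists. Hence $\psi$ is constant on $\mathcal S^*$, and $\ell$ vanishes at all admissible points.

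We claim that $|W_g|\le4r+5+u_g$ whenever $u_g\ge2$. Suppose not. Obtain $I$ from a member of $\mathcal S$ by deleting two elements of $W_g$, and let $W=W_g-I$. Then $|W|\ge4r+8$. Choose the fixed assignments in $F(I,W)$ to agree with $\sigma$. All points of $F(I,W)$ are then admissible.

The set $I$ has $p_g-2$ elements in group $g$. For a uniformly random client of group $g$ not covered by $I$, the signs $\chi_{ij}$, $i\in W$, are therefore unbiased and pairwise independent. So some such client $j$ has

$$\Big|\sum_{i\in W}\chi_{ij}\Big|\le\sqrt{|W|}\le|W|/2.$$

Each sign then occurs at least $|W|/4\ge r+2$ times. Since $\sigma(j)$ is undefined, Proposition 2 shows that no constraint of the leaf contains a variable $x_{ij}$ with $i\in W$ covering $j$. Hence $j$ has weight $d_j>0$ in $\ell$. This contradicts Lemma 4 and proves the claim.

The factor for $g$ in (13) is at most $s$ if $u_g\le1$, and at most $\binom{4r+5+p_g}{p_g}$ otherwise. The number of leaves is therefore at least

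$$\prod_{g=1}^h\frac{\binom{s}{p_g}}{\max\left\{s,\binom{4r+5+p_g}{p_g}\right\}}=\Omega\Big(\prod_{g=1}^h\min\Big\{m^{p_g-1},\Big(\frac m{r+1}\Big)^{p_g}\Big\}\Big).$$

Taking $h=1$ gives (b). Taking every $p_g\in\{2,3\}$ gives $O(m)$ clients and, since $p_g-1\ge p_g/2$, gives (c). □

### 3.3 The Cuts of de Farias

We first show that (5) can be satisfied by scaling down the fractional assignments.

**Lemma 5** *Let $(x,y)\in LPS$ have $y_i=1$ on a set $I$ of $p-2$ warehouses. Suppose that each client is either assigned entirely to one warehouse of $I$ or receives nothing from $I$. Multiplying the $x$-variables of all clients of the second kind by $5/6$ gives a point that satisfies every inequality (5).*

**Proof** Let $\eta=\sum_{i\in M'}y_i$. If $\eta\ge1$, then (5) follows from (1). So assume that $\eta<1$, which implies $M'\cap I=\emptyset$. Let $N'$ contain $n_1$ clients of the first kind and $n_2$ of the second. The right side of (5) is

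$$\big[(1-\eta)(p-2)+\eta n_1\big]+R,\qquad\text{where } R=2(1-\eta)+\eta n_2.$$

The sets $M_j$ are disjoint, so the clients of the first kind contribute at most $\min\{p-2,n_1\}$ to the left side. This is at most the bracket.

Before scaling, the clients of the second kind contribute at most $n_2$ by (1). They also contribute at most $(2-\eta)+\eta n_2=R+\eta$ by (2) and (3). It remains to check that

$$\tfrac56\min\{n_2,R+\eta\}\le R.$$

This is clear if $n_2\le2$ or $R\ge5\eta$. Otherwise, either $n_2=3$ and $\eta>1/2$, or $n_2=4$ and $\eta>2/3$. In both cases $R>5n_2/6$. □

We also use a variant of the sunflower lemma of Erdős and Rado [14].

**Lemma 6** *Let $p\ge2$. A family of more than $p!\,K^{p-1}m$ subsets of $M$ of size $p$ contains $K$ sets whose pairwise intersections all equal one set of size at most $p-2$.*

**Proof** If $K$ members are pairwise disjoint, we are done. Otherwise, the union of a maximal disjoint subfamily has fewer than $pK$ elements and meets every member. Some element then lies in more than $(p-1)!\,K^{p-2}m$ members. This is impossible for $p=2$. For $p\ge3$, delete that element from those members and use induction. □

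**Proof of Theorem 4** Let $\varepsilon=2^{-p}/24$, and choose the signs $\chi_{ij}$ independently and uniformly. By Hoeffding's inequality and a union bound, some $n=O(\log m)$ admits an outcome with the following property. On every set of at most $50p$ warehouses, the sign pattern of a uniformly random client is within total variation distance $\varepsilon$ of uniform. In particular,

$$\mathrm{OPT}\le(1-2^{-p}+\varepsilon)n.$$

Send all sets of $p$ warehouses down the tree. By Lemma 6, some leaf receives sets $I_0\cup Y_1,\dots,I_0\cup Y_{50}$, where $I_0,Y_1,\dots,Y_{50}$ are disjoint and the $Y_a$ have a common size $u\ge2$. Let $Y=\bigcup_aY_a$, and apply Proposition 2 to these 50 sets.

For each $Y'\subseteq Y$ of size $u-2$ we define a point. Let $I=I_0\cup Y'$ and $W=Y-Y'$, so that $\kappa=|W|\ge100$. Put $y_i=1$ on $I$, $y_i=2/\kappa$ on $W$, and $y_i=0$ elsewhere. Assign each client covered by $I$ to a covering warehouse of $I$, in agreement with $\sigma$. If another client $j$ is covered by $\nu\ge1$ warehouses of $W$, put

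$$x_{ij}=\tfrac56\min\{2/\kappa,1/\nu\}$$

for each of them. All other $x_{ij}$ are zero. This point belongs to $LPS$. It satisfies (5) by Lemma 5, and it satisfies the $x$-constraints of the leaf by Proposition 2.

For a uniform sign pattern, $\nu$ is binomial, and

$$\mathbb E\min\{1,2\nu/\kappa\}=1-\tfrac12\,\mathbb E|1-2\nu/\kappa|\ge1-\frac1{2\sqrt\kappa}\ge\frac{19}{20}.$$

The value of the point is therefore at least

$$\Big(1-2^{2-p}+2^{2-p}\cdot\frac56\cdot\frac{19}{20}-\varepsilon\Big)n=\Big(1-\frac56\,2^{-p}-\varepsilon\Big)n\ge\mathrm{OPT}+\frac{2^{-p}n}{12}.$$

Finally, average these points over all choices of $Y'$. The average has all the properties above. By symmetry, it has $y_i=1$ on $I_0$ and $y_i=1/50$ on $Y$. This is the mean of the incidence vectors of the 50 sets, so the average also satisfies the split constraints of the leaf. □
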